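\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}
\title{On the Dependence of Linear Coding on the Finite Field: Multicast Networks with Few Terminals and an Exact Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Das and Rai proved that for each positive rational $k/n$ and each finite or co-finite set of primes, some network has a rate $k/n$ linear solution in exactly those characteristics. This cannot hold for multicast networks, because a solvable multicast network with $N$ terminals is linearly solvable over every field of size at least $N$. We show that it does hold almost up to this threshold. For any set of primes, any $k/n$ and any $Q\geq 4$, there is a multicast network with $Q(\log Q)^{O(1)}$ terminals which, on edge alphabets of size at most $Q$, has a rate $k/n$ linear solution if and only if the characteristic lies in the set. At rate $1$, the same number of terminals suffices to make scalar linear coding fail over exactly a given subfield-closed set of fields of size at most $Q$. When $Q$ is the size of the largest of these fields, this number is optimal up to the polylogarithmic factor. The terminals are chosen by the probabilistic method.

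Das and Rai also bounded the linear capacity of their network $\cN_1$, which has a parameter $q$, by $\frac{6q-6}{6q-5}\cdot\frac kn$ in characteristics not dividing $q$. We find this capacity for every $q\geq3$. It equals $\frac{3q-3}{3q-2}\cdot\frac kn$ if the characteristic divides $q-1$, and $\frac{3q-2}{3q-1}\cdot\frac kn$ if it divides neither $q$ nor $q-1$.
\end{abstract}

\section{Introduction}
Coding at intermediate nodes attains the min-cut bound of a multicast network \cite{ahlswede}, and linear coding over any sufficiently large field is enough \cite{li}. With general demands, a large field need not help: the Fano and non-Fano networks have rate $1$ linear solutions only in even and only in odd characteristic, respectively \cite{insuff}. Every finite or co-finite set of characteristics can be singled out in this way, for scalar codes \cite{poly} and for vector codes \cite{rai}.

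Das and Rai \cite{dasrai} extended this to every rational rate $k/n$, using a network $\cN_1$ for finite sets and a network $\cN_2$ for co-finite sets. They also bounded the linear capacity of both networks in the remaining characteristics. We ask how far these two results can be improved. The earlier work on each question is reviewed below.

\begin{itemize}
\item \textit{Dependence on the field in multicast networks}\\
Multicast networks are set aside in \cite{dasrai} because their solvability cannot be confined to a proper non-empty set of characteristics. Indeed, with $N$ terminals every field of size at least $N$ works \cite{jaggi}. This says nothing about smaller alphabets. The classical examples need fields of size $\Omega(\sqrt N)$ \cite{lehman,feder}, and for them only the size of the field matters.

Sun \textit{et al.} \cite{sun1} found multicast networks which are solvable over one field but not over a larger one. The work closest to ours is that of Sun, Li and Li \cite{sun2}. For any distinct primes $p$ and $p'$, they give infinitely many pairs $p^a<p'^{\,b}$ and networks solvable over $\F_{p^a}$ but not over $\F_{p'^{\,b}}$. Vector codes are studied in \cite{sun3}. The networks of \cite{sun1,sun2} respond to the orders of multiplicative subgroups, and they do not allow the set of characteristics to be prescribed.

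\item \textit{Linear capacity in the excluded characteristics}\\
The Fano network has linear capacity $4/5$ in odd characteristic \cite{insuff,rateregion}. Connelly and Zeger computed the linear capacities of several infinite families of networks \cite{connelly,ringc}. For $k=n=1$, the network $\cN_2$ belongs to one of these families, apart from relay edges, and its capacity is $\frac{2q+1}{2q+2}$ when the characteristic divides $q$ \cite{connelly}. Further characteristic-dependent rank inequalities and capacity bounds appear in \cite{pena,charm}. The network $\cN_1$ generalizes the Fano network (see also \cite{genfano}). The best bound we know for it when $q\geq3$ is the bound $\frac{(6q-6)k}{(6q-5)n}$ of \cite{dasrai}, which comes without a matching code.
\end{itemize}

\subsection{Contributions of this paper}
\begin{itemize}
\item \textit{First contribution}\\
Let $\cB$ be a set of field sizes, all at most $Q$, which is closed under passing to subfields. We show that a multicast network with $Q(\log Q)^{O(1)}$ terminals can fail to be scalar linearly solvable over exactly these fields (Theorem~\ref{thm:main}). The main point is the number of terminals: more than $\max\cB$ are necessary, and every pattern of fields can be had at nearly this cost.

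It follows that the existence theorem of \cite{dasrai} holds for multicast networks, for all rates $k/n$ and all sets of primes, on edge alphabets of size up to $N/(\log N)^{O(1)}$ (Theorem~\ref{thm:rate}). For example, a multicast network with $N$ terminals can have a binary scalar solution while every vector linear solution in odd characteristic needs an alphabet of size $N/(\log N)^{O(1)}$.

The proof borrows several ideas. We count cycles by the method of Janzer \cite{janzer}; conditions on the cycles of a labelled graph were used for field-size lower bounds in \cite{klr}. Our gadget is a register program, analysed through commutators as in \cite{benor}, in a triangular matrix group like that of \cite{abels}. That slow entropy growth makes a random walk almost invariant is a classical principle \cite{kv}. We also use Brun's pure sieve \cite{sieve}.

\item \textit{Second contribution}\\
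For $q\geq3$ we determine the linear capacity of $\cN_1$ over every finite field (Theorem~\ref{thm:cap}). For large $q$ the loss of rate is about twice the loss proved in \cite{dasrai}, and explicit codes show that it is no larger. The capacity takes three values. Although $\cN_1$ was designed to recognize the prime divisors of $q$, it also recognizes those of $q-1$.
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:multi} constructs the multicast networks; its main lemma is proved in Appendix~\ref{app:A}. Section~\ref{sec:cap} gives the codes for $\cN_1$ and its capacity, with the converse proved in Appendix~\ref{app:B}. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
A network is a finite directed acyclic multigraph. Each source generates one message, and each terminal demands some of the messages. In a $(k,n)$ fractional linear code over a finite field $\F$, messages lie in $\F^k$ and each edge carries an element of the \emph{edge alphabet} $\F^n$. This element is a linear function of what is available at the tail of the edge. The code is a solution if every terminal can recover its demands.

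A rate $k/n$ solution is a $(dk,dn)$ solution for some $d\geq1$. A $(d,d)$ solution is a $d$-dimensional vector linear solution, and a $(1,1)$ solution is a scalar linear solution. The linear capacity over $\F$ is the supremum of the rates of linear solutions over $\F$.

A network is \emph{multicast} if every terminal demands every message. Joining a new node to each source by one edge turns this into the usual single-source problem, so the following result applies.

\begin{lemma}[\cite{jaggi}]\label{lem:jaggi}
If a multicast network with $N$ terminals has a vector linear solution over some finite field, then it has a scalar linear solution over every finite field of size at least $N$.
\end{lemma}

A set $\cB$ of prime powers is \emph{subfield-closed} if $t^j\in\cB$ implies $t\in\cB$, for all prime powers $t$ and all $j\geq1$. Logarithms and entropies are to the base $2$. The \emph{distance} between two random variables is the total variation distance between their laws.

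\section{A multicast network with few terminals having a linear solution only over prescribed fields}\label{sec:multi}

\subsection{Construction of the network}
Let $\cB$ be a subfield-closed set of prime powers, all at most $Q$. Enlarging $Q$, we assume that $Q=2^\lambda$, where $\lambda$ is even and exceeds a suitable absolute constant. Let $\cS$ be the set of prime powers $s\leq Q^2$ outside $\cB$. It contains $2Q$. For each $s\in\cS$ fix a generator $\theta_s$ of $\F_s^\times$. Let $r$ be the power of two with $6\lambda^2\leq r<12\lambda^2$, and put
\[
L=r^{40},\qquad w=64\lambda^4,\qquad \Lambda=\Z[\xi,\xi^{-1}].
\]

A \emph{check} is an edge whose tail is fed by at most three sources. We describe a check by a linear form over $\Lambda$ in the messages of these sources. A code is free to use other coefficients. A terminal is described by a set of checks, and it receives one edge from the head of each.

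An \emph{assignment} over $(\F,d)$ replaces each coefficient of each check by a $d\times d$ matrix over $\F$. It is \emph{invertible} if all these matrices are invertible. It \emph{satisfies} a terminal if the checks of that terminal vanish simultaneously only when all messages are zero. Thus a $d$-dimensional vector linear solution exists exactly when some assignment satisfies all terminals. Substituting $\theta_s$ for $\xi$ in the forms gives the \emph{reference assignment} over $(\F_s,1)$. A terminal is \emph{admissible} if the reference assignment satisfies it for every $s\in\cS$.

There are $w$ messages $a_1,\ldots,a_w$. For each pair $e=\{u,v\}$ with $1\leq u<v\leq w$ there is a gadget with its own internal messages
\[
x_{i,j}\quad(1\leq i\leq r,\ 0\leq j\leq L),\qquad y_{i,j}\quad(1\leq i\leq r,\ 1\leq j\leq L).
\]
Inside this gadget, $x_{0,j}$ stands for $a_u$. One may think of $x_{i,j}$ as the content of register $i$ after round $j$. For $1\leq i\leq r$ and $1\leq j\leq L$ the gadget has the following checks:
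\begin{enumerate}
\item $A_{i,j}=x_{i,j}-x_{i,j-1}-y_{i,j}$;
\item $B_{i,j}=y_{i,j}-x_{i-1,j-1}$;
\item $D_j^{+}=x_{1,j}-\xi x_{1,j-1}$ and $D_j^{-}=x_{1,j}-\xi^{-1}x_{1,j-1}$;
\item $O=a_v-x_{r,L}$.
\end{enumerate}
In addition, every message $x$ of the network has a check $[x]$ whose form is $x$.

A \emph{program} is a sequence $\sigma\in\{0,1,\ldots,r,+,-\}^L$. The instruction $0$ does nothing, $i\geq1$ adds register $i-1$ to register $i$, and $\pm$ multiplies register $1$ by $\xi^{\pm1}$. Formally, $\sigma$ selects the set $\Gamma_e(\sigma)$ consisting of:
\begin{enumerate}
\item $O$, and $[x_{i,0}]$ for $1\leq i\leq r$;
\item for each $i,j$, the check $B_{i,j}$ if $\sigma_j=i$, and $[y_{i,j}]$ otherwise;
\item every $A_{i,j}$, except that $A_{1,j}$ is replaced by $D_j^{\pm}$ when $\sigma_j=\pm$.
\end{enumerate}
Under an invertible assignment, the vanishing of the selected checks other than $O$ determines the internal messages, round by round, as linear functions of $a_u$. The vanishing of $O$ then reads
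\begin{equation}\label{eq:gain}
a_v=C_e(\sigma)a_u
\end{equation}
for a matrix $C_e(\sigma)$. The same calculation with the forms gives $a_v=c(\sigma)a_u$ with $c(\sigma)\in\Lambda$. Write $c_s(\sigma)\in\F_s$ for the value of $c(\sigma)$ at $\theta_s$. Call $\sigma$ \emph{regular} if $c_s(\sigma)\neq0$ for all $s\in\cS$. For instance, $(1,2,\ldots,r,0,\ldots,0)$ is regular.

We use three types of terminals.
\begin{enumerate}
\item For a check and a message $x$ occurring in it, take this check and all $[x']$ with $x'\neq x$.
\item For a pair $e=\{u<v\}$ and a program $\sigma$, take $\Gamma_e(\sigma)$, all $[a_{u'}]$ with $u'\neq u$, and $[x]$ for all internal messages $x$ of the other gadgets.
\item Let $v_1,\ldots,v_{2\lambda}\in\{1,\ldots,w\}$ be distinct, and let $e_i=\{v_i,v_{i+1}\}$ with indices modulo $2\lambda$. For programs $\sigma^1,\ldots,\sigma^{2\lambda}$, take all the sets $\Gamma_{e_i}(\sigma^i)$. Add $[x]$ for each message $x$ which is neither one of the $a_{v_i}$ nor internal to one of these gadgets.
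\end{enumerate}
An assignment satisfies all terminals of type 1 if and only if it is invertible. In particular, these terminals are admissible. An invertible assignment satisfies a terminal of type 2 if and only if $C_e(\sigma)$ is invertible. So such a terminal is admissible when $\sigma$ is regular.

A \emph{random terminal} is drawn as follows, with all choices independent and uniform. With probability $1/2$ it has type 2, with a random pair and a random regular program. Otherwise it has type 3, with a random sequence of distinct indices, random regular programs $\sigma^1,\ldots,\sigma^{2\lambda-1}$, and an unrestricted random program $\sigma^{2\lambda}$.

\begin{lemma}\label{lem:key}
Suppose that $|\F|,|\F|^2,\ldots,|\F|^d\in\cB$, and fix an invertible assignment over $(\F,d)$. With probability at least $1/(32\lambda^4Q)$, the random terminal is admissible and is not satisfied by this assignment.
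\end{lemma}

The proof is in Appendix~\ref{app:A}. Its outline is as follows. For roughly a $1/Q$ fraction of the cycles, or more, the relations (\ref{eq:gain}) have a non-zero common solution. Moreover, the value of $C_e(\sigma)$ leaves considerable freedom in $c(\sigma)$. So the last program of such a cycle often makes the terminal admissible.

\subsection{Network failing over a given subfield-closed set of fields}
\begin{theorem}\label{thm:main}
There is an absolute constant $K$ with the following property. Let $Q\geq4$, and let $\cB$ be a subfield-closed set of prime powers, all at most $Q$. Then there is a multicast network with at most $Q(\log Q)^K$ terminals and at most $(\log Q)^K$ other nodes such that:
\begin{enumerate}
\item[(i)] it has a scalar linear solution over $\F_t$ if and only if $t\notin\cB$;
\item[(ii)] it has no $d$-dimensional vector linear solution over $\F_t$ if $t,t^2,\ldots,t^d\in\cB$.
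\end{enumerate}
If $\cB$ is non-empty, every multicast network with property (i) has more than $\max\cB$ terminals.
\end{theorem}
\begin{IEEEproof}
The last statement follows from Lemma~\ref{lem:jaggi}. The enlargement of $Q$ made above is by a bounded factor, so it only affects $K$.

Let $\beta=\lambda^{O(1)}$ be the total number of coefficients in the checks. If $|\F|^d\leq Q$, then $d\leq\lambda$ and there are at most $2^{\lambda^2}$ matrices of size $d\times d$ over $\F$. Hence Lemma~\ref{lem:key} concerns at most $\lambda Q\,2^{\lambda^2\beta}$ assignments, counted over all $\F$ and $d$.

Draw $32\lambda^6(\beta+1)Q$ independent random terminals and keep the admissible ones. By Lemma~\ref{lem:key}, any one of these assignments satisfies all the kept terminals with probability at most $\exp(-\lambda^2(\beta+1))$. By the union bound, there is an outcome in which none of them does. Fix such an outcome and add the terminals of type 1, which exclude the non-invertible assignments. This proves (ii), and its case $d=1$ is the ``only if'' part of (i).

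The number of terminals is $N\leq Q\lambda^{O(1)}\leq Q^2$, and there are $\lambda^{O(1)}$ other nodes. All terminals are admissible, so the network has a scalar solution over $\F_s$ for each $s\in\cS$. Since $\cS$ is non-empty, Lemma~\ref{lem:jaggi} gives a scalar solution over every field of size greater than $Q^2$.
\end{IEEEproof}

\subsection{Network having a rate $\frac kn$ solution on small alphabets iff the characteristic belongs to a given set}
\begin{theorem}\label{thm:rate}
Let $P$ be any set of primes, let $k,n$ be positive integers, and let $Q\geq4$. There is a multicast network with at most $Q(\log Q)^K$ terminals such that, for every finite field $\F$ and every $d\geq1$:
\begin{enumerate}
\item[(i)] if the characteristic of $\F$ is in $P$, it has a $(dk,dn)$ linear solution over $\F$;
\item[(ii)] if the characteristic is not in $P$ and $|\F|^{dn}\leq Q$, it has no such solution.
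\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Apply Theorem~\ref{thm:main} to the set $\cB$ of all powers, not exceeding $Q$, of primes outside $P$. Add sources joined directly to all terminals until the number $h$ of sources is a multiple of $k$. This does not affect vector linear solvability. Call the result $\mathcal M$.

Turn the sources of $\mathcal M$ into intermediate nodes, each fed by one edge from a new hub. Create $hn/k$ new sources, each joined to the hub by $k$ edges, and let all terminals demand their messages.

In a $(dk,dn)$ code the messages consist of $dhn$ symbols, and the edges leaving the hub also carry $dhn$ symbols. In a solution, the map from the former to the latter must be invertible. Conversely, the hub can realize any invertible linear map. So a $(dk,dn)$ solution exists if and only if $\mathcal M$ has a $dn$-dimensional vector linear solution. In case (i) we get one by repeating a scalar solution. In case (ii) Theorem~\ref{thm:main}(ii) excludes it.
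\end{IEEEproof}

Suppose that $k=n=1$, and that $P$ is non-empty and omits a prime $p\leq Q$. Some power of $p$ lies in $(Q/p,Q]$, so by Lemma~\ref{lem:jaggi} any network as in Theorem~\ref{thm:rate} has more than $Q/p$ terminals.

\section{The linear capacity of the network $\cN_1$ in every characteristic}\label{sec:cap}
The notation of this section is independent of Section~\ref{sec:multi}. Let $q\geq3$ and $m=q-1$. We first recall the case $k=n=1$ of the network $\cN_1$ of \cite{dasrai}, which we call $\cN_0$. Its messages are $a$, $b=(b_1,\ldots,b_m)$ and $c$. Write $b_{-i}$ for the tuple of all $b_j$ with $j\neq i$. The coding edges and their inputs are
\begin{gather*}
U\leftarrow(a,b),\qquad Y\leftarrow(b,c),\qquad W\leftarrow(U,Y),\qquad X\leftarrow(U,c),\\
Z\leftarrow(W,X),\qquad V_i\leftarrow(Y,b_{-i})\quad(1\leq i\leq m).
\end{gather*}
In \cite{dasrai} these are the edges $(u_1,u_3)$, $(u_2,u_4)$, $(u_5,u_7)$, $(u_6,u_8)$, $(u_9,u_{10})$ and $e_i$. The demands are
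\[
c\leftarrow(W,a),\qquad a\leftarrow(X,V_1,\ldots,V_m),\qquad b_i\leftarrow(Z,b_{-i}),\qquad c\leftarrow(V_i,b_i)\quad(1\leq i\leq m).
\]
The other edges only forward an input or deliver a decoded message.

For general $k$ and $n$, each source and each terminal is replaced by a group of $n$. Then $k$ copies of this network are identified at their sources and terminals to give $\cN_1$. In \cite{dasrai} the integer $q$ is a product of distinct primes, but we do not need this.

For a field $\F$ whose characteristic $p$ does not divide $q$, put
\[
\alpha=\begin{cases}3m&\text{if }p\mid m,\\ 3m+1&\text{if }p\nmid m.\end{cases}
\]

\begin{lemma}\label{lem:code}
If $p\nmid q$, then $\cN_0$ has a linear solution of rate $\alpha/(\alpha+1)$ over $\F$.
\end{lemma}
\begin{IEEEproof}
A code over an extension of $\F$ is a code of the same rate over $\F$, so we may assume $|\F|\geq3$. We start from the code of \cite{dasrai}:
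\[
U=a+\sum_ib_i,\quad Y=\sum_ib_i+c,\quad W=a-c,\quad X=U-c,\quad Z=\sum_ib_i,\quad V_i=b_i+c.
\]
It meets every demand except the demand for $a$, whose decoder obtains $X-\sum_iV_i=a-qc$. We split the $\alpha$ coordinates of the messages into four blocks and repair each block differently. Superscripts denote coordinates within a block.

\textit{Block 1, of length $1$.} The edge $X$ also carries $c$, so $a$ can be recovered.

\textit{Block 2, of length $m$.} The edge $V_{i+1}$ also carries $b_i^{(i)}$, with indices modulo $m$. This is possible since $m\geq2$. The decoder of $a$ learns $c^{(i)}=V_i^{(i)}-b_i^{(i)}$ for every $i$.

\textit{Block 3, of length $m$.} Run the starting code with each $b_i^{(i)}$ replaced by zero. Then $V_i^{(i)}=c^{(i)}$, so $a$ can be recovered. The edges $U$, $W$ and $Z$ also carry $\sum_ib_i^{(i)}$. The decoder of $b_i$ knows $b_{-i}$, so this symbol supplies its missing coordinate.

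\textit{Block 4, of length $m$ if $p\nmid m$ and $m-1$ if $p\mid m$.} Let the messages of this block lie in a space $T$ of that dimension. We choose vectors $\tau_i\in T$ and linear functionals $\phi_i$ on $T$ such that
\[
\sum_{i=1}^m\tau_i\phi_i=I,\qquad\text{and each }G_i=I-q\,\tau_i\phi_i\text{ is invertible.}
\]
Let $\mathbf e_i$ be the unit vectors of $\F^m$, and let $\phi_i$ be the $i$th coordinate.
\begin{itemize}
\item If $p\nmid m$, take $T=\F^m$ and $\tau_i=\mathbf e_i$. Then $\det G_i=1-q\neq0$.
\item If $p\mid m$, let $T\subset\F^m$ consist of the vectors with coordinate sum zero. Since $|\F|\geq3$ and $m\geq2$, there is $\omega\in\F^m$ with non-zero coordinates summing to $1$. Take $\tau_i=\mathbf e_i-\omega$. Here $q=1$ in $\F$, so $\det G_i=1-\phi_i(\tau_i)=\omega_i\neq0$.
\end{itemize}
The edge $Y$ also carries $\sum_i\phi_i(b_i)$. The tail of $V_i$ then knows $b_i+c$ and $\phi_i(b_i)$, and hence $\phi_i(c)$. It sends $V_i=b_i+G_ic$ in place of $b_i+c$. As $G_i$ is invertible, $c$ is still determined by $V_i$ and $b_i$. As $\sum_iG_i=(m-q)I=-I$, we get $X-\sum_iV_i=a$.

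The block lengths add up to $\alpha$, and each coding edge carries exactly one additional symbol.
\end{IEEEproof}

\begin{lemma}\label{lem:converse}
If $p\nmid q$ and $\cN_0$ has a $(\kappa,\kappa+\delta)$ linear solution over $\F$, then $\kappa\leq\alpha\delta$.
\end{lemma}

This is proved in Appendix~\ref{app:B}.

\begin{theorem}\label{thm:cap}
Let $q\geq3$. Over a finite field of characteristic $p$, the linear capacity of $\cN_1$ is attained, and it equals
\[
\frac kn\ \text{ if }p\mid q,\qquad\quad \frac{3q-3}{3q-2}\cdot\frac kn\ \text{ if }p\mid q-1,\qquad\quad \frac{3q-2}{3q-1}\cdot\frac kn\ \text{ otherwise.}
\]
\end{theorem}
\begin{IEEEproof}
First let $k=n=1$. The rate is at most $1$, because $a$ must pass through $U$. If $p\mid q$, the starting code above has rate $1$. Lemmas~\ref{lem:code} and~\ref{lem:converse} give the other two cases.

In general, take a $(\kappa,\ell)$ solution of $\cN_1$. Merging each group of $n$ messages, and the $k$ copies of each coding edge, gives an $(n\kappa,k\ell)$ solution of $\cN_0$. Conversely, repeating a $(\kappa,\ell)$ solution of $\cN_0$ $n$ times gives a $(\kappa,n\ell)$ solution of each of the $k$ copies. Using the copies for different parts of the messages gives a $(k\kappa,n\ell)$ solution of $\cN_1$. So the rates of $\cN_1$ are those of $\cN_0$ multiplied by $k/n$.
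\end{IEEEproof}

For example, with $q=3$ and $k=n=1$, the capacity is $1$ in characteristic $3$, $6/7$ in characteristic $2$, and $7/8$ in all other characteristics. The bound of \cite{dasrai} is $12/13$.

\section{Conclusion}\label{sec:con}
On edge alphabets up to a polylogarithmic factor below the number of terminals, the linear solvability of a multicast network can depend on the characteristic in an arbitrary way. Our exponent $K$ is large and has not been optimized. We do not know whether $O(Q)$ terminals always suffice in Theorem~\ref{thm:main}, or how to choose the terminals explicitly.

We have also found the linear capacity of $\cN_1$ for $q\geq3$. This fixes how far any linear rank inequality can improve the bound of \cite{dasrai} for that network.

\appendices
\section{Proof of Lemma~\ref{lem:key}}\label{app:A}
Fix $\F$, $d$ and an assignment as in the lemma. Let $p$ be the characteristic of $\F$, and let $R$ be the ring of $d\times d$ matrices over $\F$. We have $|\F|^d\leq2^\lambda$ and $|R|\leq2^{\lambda^2}$. Call $f\in\Z[\xi]$ \emph{small} if its degree is less than $r$ and its coefficients lie in $[0,2^r)$.

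\subsection{Almost invariance of a gadget}
\begin{lemma}\label{lem:mix}
For each pair $e$ there is $z\in R$ with the following property. If $f$ is small, $f(z)=0$, and $\sigma$ is a uniformly random program, then $(C_e(\sigma),c(\sigma))$ and $(C_e(\sigma),c(\sigma)+f)$ are at distance at most $\lambda^{-6}$.
\end{lemma}
\begin{IEEEproof}
\textit{The gadget as a matrix product.} Under the assignment, the equation $A_{i,j}=0$ reads $x_{i,j}=M_{i,j}x_{i,j-1}+M'_{i,j}y_{i,j}$ with invertible matrices. Put $\pi_{i,j}=M_{i,j}\cdots M_{i,1}$ and $\pi_{i,0}=\pi_{0,j}=I$. Define the state after round $j$ to be the column $(\pi_{i,j}^{-1}x_{i,j})_{0\leq i\leq r}$. The initial state is $(a_u,0,\ldots,0)$.

Let $E_{i,i'}(t)$ denote the identity matrix with the additional entry $t$ in position $(i,i')$. Round $j$ multiplies the state by
\[
I\ \text{ if }\sigma_j=0,\qquad E_{i,i-1}(z_{i,j})\ \text{ if }\sigma_j=i\geq1,\qquad \operatorname{diag}(I,z_{\pm,j},I,\ldots,I)\ \text{ if }\sigma_j=\pm.
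\]
Here $z_{i,j},z_{\pm,j}\in R$ are invertible and do not depend on $\sigma$. The forms have the same description over $\Lambda$, with $1$ in place of $z_{i,j}$ and $\xi^{\pm1}$ in place of $z_{\pm,j}$.

Combine the two descriptions into one invertible matrix $h_j(\sigma_j)$ over $R\times\Lambda$. Let $g_j=h_j(\sigma_j)\cdots h_1(\sigma_1)$ and $g_0=I$. The $(r,0)$ entry of $g_L$ is $(M^{-1}C_e(\sigma),c(\sigma))$, where $M\in R$ is a fixed invertible matrix.

\textit{A round which adds little entropy.} Let $S_j$ be the number of instructions $+$ minus the number of instructions $-$ among the first $j$, and let $S^*=\max_j|S_j|$. Doob's $L^2$ inequality gives $\mathbb E S^*\leq2\sqrt L$. The $\Lambda$-component of each entry of $g_L$ is a sum of at most $L^r$ monomials of the form $\xi^{S_j-S_{j'}}$. So, given $S^*$, each entry has at most $|R|(L^r+1)^{4S^*+1}$ possible values. For large $\lambda$ this gives
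\[
H(g_L)\leq\log(L+1)+(r+1)^2\Big(\lambda^2+(8\sqrt L+1)\log(L^r+1)\Big)\leq r^4\sqrt L .
\]
The instruction $\sigma_j$ is independent of $g_{j-1}$, and $h_j(\sigma_j)$ is invertible. Hence $I(\sigma_j;g_j)=H(g_j)-H(g_{j-1})$. These terms sum to $H(g_L)$, so we can fix $j$ with $I(\sigma_j;g_j)\leq r^4/\sqrt L=r^{-16}$.

For a fixed invertible matrix $g$, let $\|g\|$ be the distance between $gg_{j-1}$ and $g_{j-1}$. Then $\|g^{-1}\|=\|g\|$ and $\|gg'\|\leq\|g\|+\|g'\|$. The quantity $I(\sigma_j;g_j)$ is the average, over the $r+3$ instructions $\iota$, of the relative entropy of $h_j(\iota)g_{j-1}$ with respect to $g_j$. Applying Pinsker's inequality to $\iota$ and to the instruction $0$, we get
\begin{equation}\label{eq:gamma}
\|h_j(\iota)\|\leq\sqrt{2(r+3)r^{-16}}\leq\gamma:=2r^{-15/2}\qquad\text{for every }\iota.
\end{equation}

\textit{A short word for $f$.} Put $z=z_{+,j}$, $\hat z=(z,\xi)$ and $\hat z_i=(z_{i,j},1)$. For $i>i'>i''$, the commutator of $E_{i,i'}(t)$ and $E_{i',i''}(t')$ is $E_{i,i''}(tt')$. Thus $\|E_{i,i''}(tt')\|\leq2\|E_{i,i'}(t)\|+2\|E_{i',i''}(t')\|$. Since $r$ is a power of two, repeated halving gives
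\[
\|E_{r,0}(t_r\cdots t_1)\|\leq r\sum_{i=1}^r\|E_{i,i-1}(t_i)\|.
\]
Let $0\leq b,b'<r$. Choose $n_i\in\{1,2\}$ with product $2^{b'}$, and take $t_1=n_1\hat z^b\hat z_1$ and $t_i=n_i\hat z_i$ for $i\geq2$. Then
\[
E_{1,0}(t_1)=h_j(+)^b\,h_j(1)^{n_1}\,h_j(+)^{-b},\qquad E_{i,i-1}(t_i)=h_j(i)^{n_i}\quad(i\geq2).
\]
By (\ref{eq:gamma}),
\[
\|E_{r,0}(2^{b'}\hat z_r\cdots\hat z_2\hat z^b\hat z_1)\|\leq r(2r+2b)\gamma\leq4r^2\gamma .
\]
A small $f$ is a sum of at most $r^2$ terms $2^{b'}\xi^b$. If $f(z)=0$, then $\hat z_r\cdots\hat z_2f(\hat z)\hat z_1=(0,f)$. Therefore $\zeta=E_{r,0}((0,f))$ satisfies $\|\zeta\|\leq4r^4\gamma\leq\lambda^{-6}$.

Every step matrix is lower triangular with first and last diagonal entries equal to $1$, so it commutes with $\zeta$. Write $g_L=g'g_{j-1}$, where $g'$ is independent of $g_{j-1}$. Then $\zeta g_L=g'\zeta g_{j-1}$ is at distance at most $\|\zeta\|$ from $g_L$. Multiplication by $\zeta$ adds $(0,f)$ to the $(r,0)$ entry, and the lemma follows.
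\end{IEEEproof}

\subsection{Avoiding one value in each field of $\cS$}
\begin{lemma}\label{lem:sieve}
For each $z\in R$ there is a random small polynomial $f$ with $f(z)=0$ such that, for every choice of $\beta_s\in\F_s$ $(s\in\cS)$,
\[
\Pr\big[f(\theta_s)\neq\beta_s\text{ for all }s\in\cS\big]\geq\lambda^{-2}.
\]
\end{lemma}
\begin{IEEEproof}
Let $f_0$ be the product of the images of the characteristic polynomial of $z$ under the automorphisms of $\F$. It lies in $\F_p[\xi]$, has degree at most $\lambda$, and vanishes at $z$. Each of its roots lies in a field of size $|\F|^j\in\cB$ for some $j\leq d$. Since $\theta_s$ generates $\F_s$ and $\cB$ is subfield-closed,
\begin{equation}\label{eq:f0}
f_0(\theta_s)\neq0\qquad\text{whenever $s\in\cS$ is a power of $p$.}
\end{equation}
Lift $f_0$ to $\Z[\xi]$ with coefficients in $[0,p)$. Let $f_1$ and $f_2$ have degree less than $2\lambda^2$, with independent integer coefficients uniform in $[0,2^{5\lambda^2})$. Put $f=pf_1+f_0f_2$. Then $f(z)=0$, and $f$ is small for large $\lambda$.

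Let $J\subseteq\cS$ with $|J|<\lambda$. We claim that $(f_1,f_2)\mapsto(f(\theta_s))_{s\in J}$ maps $\Z^{4\lambda^2}$ onto $\prod_{s\in J}\F_s$. The map is additive, so we may treat each characteristic separately. Within one characteristic, the minimal polynomials of the $\theta_s$ have distinct degrees, each at most $2\lambda$. By the Chinese remainder theorem, polynomials of degree less than $2\lambda^2$ take all tuples of values at these points. The claim follows by varying $f_1$ in characteristics other than $p$, and by varying $f_2$ and using (\ref{eq:f0}) in characteristic $p$.

The map depends only on the coefficients modulo $\prod_{s\in J}s\leq2^{2\lambda^2}$. Each such residue is within distance $2^{-3\lambda^2}$ of uniform. Hence
\[
\Big|\Pr\big[f(\theta_s)=\beta_s\text{ for all }s\in J\big]-\prod_{s\in J}\frac1s\Big|\leq4\lambda^22^{-3\lambda^2}.
\]
There are at most $2^{2\lambda^2}$ such sets $J$. Let $\epsilon_j$ be the $j$th elementary symmetric function of the numbers $1/s$, $s\in\cS$. Recall that $\lambda$ is even. We apply the Bonferroni inequalities first to our events and then to independent events of probabilities $1/s$. The probability in the lemma is thus at least
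\[
\sum_{j<\lambda}(-1)^j\epsilon_j-4\lambda^22^{-\lambda^2}\ \geq\ \prod_{s\in\cS}\Big(1-\frac1s\Big)-\epsilon_\lambda-4\lambda^22^{-\lambda^2}.
\]
By Mertens' theorem, the sum of $1/s$ over all prime powers $s\leq Q^2$ is $\ln\lambda+O(1)$. So the product is $\Omega(1/\lambda)$, and $\epsilon_\lambda\leq(\ln\lambda+O(1))^\lambda/\lambda!\leq2^{-\lambda}$ for large $\lambda$.
\end{IEEEproof}

Let $\nu_e$ be the law of $C_e(\sigma)$ for a uniformly random \emph{regular} program $\sigma$.

\begin{lemma}\label{lem:flex}
For each pair $e$ there is $R_e\subseteq R$ with $\nu_e(R_e)\geq1-8\lambda^{-2}$ and the following property. For all $C\in R_e$ and all choices of $\beta_s\in\F_s$, an unrestricted uniformly random program satisfies
\[
\Pr\big[C_e(\sigma)=C,\text{ and }c_s(\sigma)\neq\beta_s\text{ for all }s\in\cS\big]\geq\frac{\nu_e(C)}{4\lambda^4}.
\]
\end{lemma}
\begin{IEEEproof}
Take $z$ from Lemma~\ref{lem:mix}, and take $f$ from Lemma~\ref{lem:sieve} independently of $\sigma$. Let $\mu$ and $\bar\mu$ be the laws of $(C_e(\sigma),c(\sigma))$ and $(C_e(\sigma),c(\sigma)+f)$. Let $\rho$ be their common first marginal, and put $\Delta(C)=\sum_{c\in\Lambda}|\mu(C,c)-\bar\mu(C,c)|$. Averaging Lemma~\ref{lem:mix} over $f$ gives $\sum_C\Delta(C)\leq2\lambda^{-6}$.

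By Lemma~\ref{lem:sieve}, the event in the statement has $\bar\mu$-measure at least $\lambda^{-2}\rho(C)$. Its probability is therefore at least
\begin{equation}\label{eq:flex}
\lambda^{-2}\rho(C)-\Delta(C).
\end{equation}
Take all $\beta_s=0$ and sum over $C$. This shows that $\sigma$ is regular with probability at least $\lambda^{-2}/2$, and so $\nu_e\leq2\lambda^2\rho$.

Let $R_e=\{C:\Delta(C)\leq\lambda^{-2}\rho(C)/2\}$. Its complement has $\rho$-measure at most $4\lambda^{-4}$, and hence $\nu_e$-measure at most $8\lambda^{-2}$. For $C\in R_e$, the bound (\ref{eq:flex}) is at least $\lambda^{-2}\rho(C)/2\geq\nu_e(C)/(4\lambda^4)$.
\end{IEEEproof}

\subsection{Cycles with a fixed point}
The next proof is a weighted form of Janzer's argument \cite[Section 2]{janzer}.

\begin{lemma}\label{lem:cycle}
Let $\Omega$ be a non-empty set of size at most $Q$. For distinct $u,v\in\{1,\ldots,w\}$, let $\nu_{uv}$ be a measure on the permutations of $\Omega$, with total mass in $[1-\frac1{8\lambda},1]$ and with $\nu_{vu}(C)=\nu_{uv}(C^{-1})$. Then the average, over sequences of distinct $v_1,\ldots,v_{2\lambda}$, of
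\[
(\nu_{v_1v_2}\times\cdots\times\nu_{v_{2\lambda}v_1})\{(C_1,\ldots,C_{2\lambda}):C_{2\lambda}\cdots C_1\text{ has a fixed point}\}
\]
is at least $1/(4Q)$.
\end{lemma}
\begin{IEEEproof}
Define a symmetric matrix $T$, indexed by $\{1,\ldots,w\}\times\Omega$, by
\[
T\big((u,x),(v,x')\big)=w^{-1}\nu_{uv}\{C:Cx=x'\}\quad(u\neq v),
\]
with zero entries when $u=v$. Its row sums lie in $[1-\frac1{4\lambda},1]$. Put $t_j=\operatorname{tr}T^{2j}$. The largest eigenvalue is at least $1-\frac1{4\lambda}$, so $t_\lambda\geq1/2$. H\"older's inequality for the eigenvalues gives
\[
t_{\lambda-1}\leq(wQ)^{1/\lambda}t_\lambda^{1-1/\lambda}\leq(2wQ)^{1/\lambda}t_\lambda\leq4t_\lambda.
\]

The number $t_\lambda$ is the total weight of the closed walks $y_0,y_1,\ldots,y_{2\lambda}=y_0$, where a walk has weight $\prod_iT(y_i,y_{i+1})$. We bound the weight of those in which two specified positions have the same first coordinate. After a rotation, one position is $1$ and the other is in $\{\lambda+1,\ldots,2\lambda\}$.

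Fix $y_\lambda,\ldots,y_{2\lambda}$. This determines the first coordinate $v$ of $y_1$. The entries $T(y_0,y)$ with $y\in\{v\}\times\Omega$ sum to at most $1/w$. By the Cauchy--Schwarz inequality, the weight of all completions is
\[
\sum_{y\in\{v\}\times\Omega}T(y_0,y)T^{\lambda-1}(y,y_\lambda)\leq\sqrt{\Phi(y_0,y_\lambda)/w},\qquad\text{where }\Phi(y_0,y_\lambda)=\sum_yT(y_0,y)T^{\lambda-1}(y,y_\lambda)^2.
\]
The entries of $\Phi$ sum to at most $t_{\lambda-1}$. A second application of Cauchy--Schwarz bounds the weight in question by
\[
\sum_{y_0,y_\lambda}T^\lambda(y_\lambda,y_0)\sqrt{\Phi(y_0,y_\lambda)/w}\leq\sqrt{t_\lambda t_{\lambda-1}/w}\leq\frac{t_\lambda}{4\lambda^2}.
\]
There are fewer than $2\lambda^2$ pairs of positions. So the closed walks with distinct first coordinates have weight at least $t_\lambda/2\geq1/4$.

This weight is $w^{-2\lambda}$ times the sum, over sequences of distinct $v_i$, of the integral of the number of fixed points of $C_{2\lambda}\cdots C_1$. There are at most $w^{2\lambda}$ sequences, and a permutation has at most $Q$ fixed points. The lemma follows.
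\end{IEEEproof}

\subsection{Completion of the proof}
Suppose first that some $\nu_e$ gives the singular matrices mass greater than $1/(16\lambda)$. Then the random terminal is an admissible, unsatisfied terminal of type 2 with probability at least $1/(32\lambda w^2)$. For large $\lambda$ this exceeds the required bound.

Otherwise, for $e=\{u<v\}$ let $\nu_{uv}$ be the restriction of $\nu_e$ to the invertible matrices in $R_e$, and let $\nu_{vu}$ be its image under inversion. These measures have mass at least $1-\frac1{16\lambda}-\frac8{\lambda^2}\geq1-\frac1{8\lambda}$. So Lemma~\ref{lem:cycle} applies with $\Omega=\F^d\setminus\{0\}$.

Consider the random terminal of type 3. Condition on its cycle and on its regular programs $\sigma^1,\ldots,\sigma^{2\lambda-1}$, and write $e=e_{2\lambda}=\{u<v\}$. Under the reference assignment over $\F_s$, the first $2\lambda-1$ gadgets make every $a_{v_i}$ a fixed non-zero multiple of $a_u$. In particular, $a_v=\beta_sa_u$ for some $\beta_s\in\F_s$. The terminal is therefore admissible whenever $c_s(\sigma^{2\lambda})\neq\beta_s$ for all $s\in\cS$. By Lemma~\ref{lem:flex}, for each $C\in R_e$ the conditional probability that the terminal is admissible and $C_e(\sigma^{2\lambda})=C$ is at least $\nu_e(C)/(4\lambda^4)$.

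Suppose that the matrices $C_{e_i}(\sigma^i)$ are invertible. Let $C_i$ be $C_{e_i}(\sigma^i)$ if $v_i<v_{i+1}$, and its inverse otherwise. A non-zero fixed vector of $C_{2\lambda}\cdots C_1$ gives non-zero values of the $a_{v_i}$ which obey all the relations (\ref{eq:gain}) on the cycle. Extend them to the internal messages of these gadgets, and set the other messages to zero. All checks of the terminal then vanish, so it is not satisfied.

Given the cycle, the first $2\lambda-1$ matrices $C_{e_i}(\sigma^i)$ are independent with laws $\nu_{e_i}$. By Lemma~\ref{lem:cycle}, the random terminal is admissible and not satisfied with probability at least
\[
\frac12\cdot\frac1{4\lambda^4}\cdot\frac1{4Q}=\frac1{32\lambda^4Q}.
\]
This proves Lemma~\ref{lem:key}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:converse}}\label{app:B}
We bound the dimension of one subspace of message values from below and from above. Messages lie in $\F^\kappa$ and edge values in $\F^{\kappa+\delta}$. Write the solution as
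\begin{gather*}
Y=\sum_iQ_ib_i+Dc,\qquad W=M_1U+M_2Y,\qquad X=M_3U+D'c,\\
V_i=L_iy_i+J_ib_{-i},\qquad\text{where }y_i=Q_ib_i+Dc.
\end{gather*}
Let $K_i=\ker Q_i$. By symmetry we may assume that $K_1$ has the largest dimension among the $K_i$. Let $H$ be the space of pairs $(b,c)$ on which all the $V_i$ vanish. Then
\begin{equation}\label{eq:H}
\dim H\geq(m+1)\kappa-m(\kappa+\delta)=\kappa-m\delta.
\end{equation}

\subsection{Consequences of the demands}
\begin{enumerate}
\item The demand $c\leftarrow(V_i,b_i)$ gives a matrix $\Pi_i$ with $\Pi_iL_iD=I$ and $\Pi_iJ_i=0$. Hence, on $H$, the vector $y_i$ lies in $N_i=\ker(\Pi_iL_i)$, which has dimension $\delta$.
\item The demand $c\leftarrow(W,a)$ gives a surjective $\Pi_W$ with $\Pi_WW(0,b,c)=c$. Hence $W(0,b,0)$ lies in $N_W=\ker\Pi_W$, which has dimension $\delta$.
\item The $V_i$ do not depend on $a$. So the demand for $a$ gives a surjective $\Pi_X$ with $\Pi_XX(a,b,c)=a$ whenever $(b,c)\in H$. Hence, on $H$, the vector $X(0,b,c)$ lies in $N_X=\ker\Pi_X$, which has dimension $\delta$. Also, $a\mapsto U(a,0)$ is injective.
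\item The demand for $b_1$ gives matrices $P$ and $P'$ such that $\psi=PW+P'X$ equals $b_1$ plus a linear function of $b_{-1}$.
\end{enumerate}
Put $\Theta=PM_1+P'M_3$ and $\Xi=PM_2$, so that $\psi=\Theta U+\Xi Y+P'D'c$. Since $\psi$ does not depend on $a$, item 3 gives $\operatorname{rank}\Theta\leq\delta$. Since it does not depend on $c$, we have $P'D'=-\Xi D$. Setting all messages other than $b_1$ to zero gives
\begin{equation}\label{eq:b1}
b_1-\Xi Q_1b_1\in\operatorname{im}\Theta\qquad\text{for every }b_1.
\end{equation}
In particular, $K_1\subseteq\operatorname{im}\Theta$ and $\dim K_1\leq\delta$.

\subsection{The role of the characteristic}
Let $E=\operatorname{im}\Theta+P(N_W)+P'(N_X)$. For $(b,c)\in H$ we compute $\psi(0,b,0)$ modulo $E$ in two ways:
\begin{align*}
\psi(0,b,0)&\equiv\Xi\sum_iQ_ib_i=\sum_i\Xi y_i-m\,\Xi Dc,\\
\psi(0,b,0)&=PW(0,b,0)+P'X(0,b,c)-P'D'c\equiv\Xi Dc.
\end{align*}
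Thus $q\,\Xi Dc\equiv\sum_i\Xi y_i$. By (\ref{eq:b1}) we also have $b_1\equiv\Xi y_1-\Xi Dc$. Together these give
\begin{equation}\label{eq:keyB}
q\,b_1\equiv m\,\Xi y_1-\sum_{i\geq2}\Xi y_i\pmod E.
\end{equation}

Define $H'\subseteq H$ by the conditions $y_2=\cdots=y_m=0$, together with $y_1=0$ if $p\nmid m$. By item 1, each condition lowers the dimension by at most $\delta$. So (\ref{eq:H}) gives
\begin{equation}\label{eq:low}
\dim H'\geq\begin{cases}\kappa-(2m-1)\delta&\text{if }p\mid m,\\ \kappa-2m\delta&\text{if }p\nmid m.\end{cases}
\end{equation}
In both cases the right side of (\ref{eq:keyB}) vanishes on $H'$. Since $p\nmid q$, we have $b_1\in E$ on $H'$.

\subsection{Counting dimensions}
Let $K'$ be the space of $b_1\in K_1$ for which $((b_1,0,\ldots,0),0)\in H$. For such $b_1$, items 2--4 show that $b_1\in P(N_W)+P'(N_X)$. We also have $K'\subseteq\operatorname{im}\Theta$. Hence
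\[
\dim E\leq3\delta-\dim K'.
\]

Consider the map $H'\to E/K_1$ which sends $(b,c)$ to the class of $b_1$. On its kernel we have $y_1=Dc\in N_1$, so $c=\Pi_1L_1Dc=0$. For $i\geq2$, the condition $y_i=0$ then gives $b_i\in K_i$. An element of the kernel with $b_{-1}=0$ has $b_1\in K'$. So the kernel has dimension at most $\dim K'+\sum_{i\geq2}\dim K_i$. Since $m\geq2$, we conclude that
\[
\dim H'\leq3\delta-\dim K_1+\sum_{i\geq2}\dim K_i\leq3\delta+(m-2)\dim K_1\leq(m+1)\delta.
\]
Comparing with (\ref{eq:low}) gives $\kappa\leq3m\delta$ if $p\mid m$, and $\kappa\leq(3m+1)\delta$ otherwise. \hfill$\blacksquare$

\end{document}
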